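# The Iteration Count and the Critical Sample Size of the Randomized Sampling Kaczmarz Method on Wide Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized sampling Kaczmarz (RSK) method draws $k$ of the $m$ equations at each iteration and projects onto the one with the largest residual. Sun, Gu, and Tang recommended $k\approx\log_2m$ on experimental grounds. We determine the leading term of the iteration count, for every $k$, on $m\times n$ Gaussian systems with $m\to\infty$ and $n/m\to\infty$. Let the tolerance for the relative squared error be $\varepsilon=(m/n)^P$, with $P$ fixed. With high probability, the count is $m\ln(1/\varepsilon)/R$, up to a relative error that is arbitrarily small for large $P$, where
$$R=\min\Big\{\ln\frac nm,\ \frac{k\ln n}{k+\ln m}\Big\}.$$
The greedy randomized Kaczmarz method, which inspects all $m$ residuals, obeys the same law with $R=\ln(n/m)$. Thus $\ln(n/m)$ sampled residuals give its iteration count to leading order, and larger samples give no further leading-order gain. We also prove the upper bound for deterministic matrices with sufficiently nearly orthogonal rows of comparable norms, for every right-hand side and all smaller tolerances.

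## 1. Introduction

Consider a consistent linear system
$$Ax=b,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has linearly independent rows $A^{(1)},\dots,A^{(m)}$. Started in the row space of $A$, the Kaczmarz method [1] approaches the least-norm solution $x_*=A^\dagger b$ by the projections
$$x_{t+1}=x_t+\frac{b^{(i_t)}-A^{(i_t)}x_t}{\|A^{(i_t)}\|^2}\,(A^{(i_t)})^T.\tag{2}$$
The randomized Kaczmarz (RK) algorithm of Strohmer and Vershynin [2] chooses $i_t$ without looking at the residual. The greedy randomized Kaczmarz (GRK) algorithm of Bai and Wu [3] looks at the whole residual. The RSK algorithm of Sun, Gu, and Tang [4] looks at $k$ random entries. It is the version for equations of the sampling Kaczmarz–Motzkin method of De Loera, Haddock, and Needell [5], and for $k=m$ it is Motzkin's method.

The experiments in [4] suggest that a logarithmic sample needs few more iterations than GRK. The available theory does not explain this. When the rows are nearly orthogonal and all residuals are equal, no projection removes much more than a fraction $1/m$ of the squared error. Worst-case one-step bounds, such as those in [2–5, 7, 8], therefore promise only a bounded reduction per $m$ steps, whatever the value of $k$.

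Haddock and Ma [6] refined the bound by using the dynamic range of the current residual. They obtained a gain of order $\log k$ for Gaussian rows independent of the iterate, and they named the optimal sample size as a question for further work. Nutini et al. [7] gave a multi-step analysis based on exactly orthogonal pairs of rows. Recent work treats the last iterate of RK [9] and the worst case of the cyclic method [10], but not the sample size.

We answer the question for wide Gaussian systems. With $L=\ln(n/m)$, the logarithm of the squared error decreases, to leading order, by
$$R=\min\Big\{L,\ \frac{k(L+\ln m)}{k+\ln m}\Big\}=\min_{0\le\alpha\le(\ln m)/k}\frac{L+k\alpha}{1+\alpha}\tag{3}$$
per $m$ steps. The second expression shows the mechanism. One visit to almost every row takes $m$ steps and reduces the squared error by about $m/n$. After $\alpha m$ further steps, a fraction $e^{-k\alpha}$ of the remaining rows has still not been sampled. These rows hold the error up until $\alpha$ reaches $(\ln m)/k$.

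Theorem 1 proves that the rate (3) is attained for matrices with nearly orthogonal rows, with $L$ measuring their orthogonality. Theorem 2 proves that it is exact for Gaussian matrices as $m\to\infty$ and $n/m\to\infty$, for every $k$ and for GRK, at tolerance $(m/n)^P$ with $P$ large and fixed. Theorem 3 gives a weaker lower bound on these matrices that holds for every row order and every small tolerance.

Several tools are borrowed. The dyadic argument in Lemma 1 is of Rademacher–Menshov type; related triangular truncation estimates were applied to cyclic Kaczmarz iterations in [11]. The waiting time $(m\ln m)/k$ is familiar from coupon collecting with choices [12]. The lower bounds use the division into compressible and incompressible vectors [13] and Gaussian conditioning [14, 15].

Section 2 recalls the algorithms. Section 3 proves the upper bound, and Section 4 treats Gaussian systems. Section 5 discusses the choice of $k$, and Section 6 concludes.

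## 2. The RSK and GRK Algorithms

Norms are Euclidean or spectral. Let $a_i=(A^{(i)})^T/\|A^{(i)}\|$, and let
$$r_t(i)=\langle a_i,x_t-x_*\rangle=\frac{A^{(i)}x_t-b^{(i)}}{\|A^{(i)}\|}$$
be the normalized residual.

**Algorithm 1 (RSK).** At step $t$, draw a uniformly random $k$-element set $V_t\subset\{1,\dots,m\}$. Choose the $i_t\in V_t$ that maximizes $|b^{(i)}-A^{(i)}x_t|$, breaking ties by index, and apply (2).

**Algorithm 2 (GRK).** At step $t$, call row $i$ eligible if
$$r_t(i)^2\ge\frac12\Big(\max_jr_t(j)^2+\frac{\|b-Ax_t\|^2}{\|A\|_F^2}\Big).$$
Choose an eligible row with probability proportional to $|b^{(i)}-A^{(i)}x_t|^2$, and apply (2).

A rule is *weakly greedy with sample size $k$* if it draws $V_t$ as in Algorithm 1 and selects $i_t\in V_t$ with $|r_t(i_t)|\ge\frac12\max_{i\in V_t}|r_t(i)|$. RSK is weakly greedy when the row norms are within a factor $2$ of one another. GRK is weakly greedy with $k=m$, and we always assign it this value of $k$.

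Let $G=(\langle a_i,a_j\rangle)$ and $E=G-I$. Define $z_t$ by $x_t-x_*=\sum_iz_t(i)a_i$, and put
$$w_t=Ez_t,\qquad d_t=r_t(i_t),\qquad\Phi_t=\|x_t-x_*\|^2=z_t^TGz_t.$$
Then $r_t=z_t+w_t$. A step changes only the entry $i_t$ of $z_t$, and
$$z_{t+1}(i_t)=z_t(i_t)-d_t=-w_t(i_t),\qquad\Phi_{t+1}=\Phi_t-d_t^2.\tag{4}$$
The iteration count is $T(\varepsilon)=\min\{t:\Phi_t\le\varepsilon\Phi_0\}$.

We measure orthogonality by
$$\delta_j=\max_{|S|\le j}\|E_{SS}\|,\qquad\Delta(N)=\sum_{l=1}^{\lceil\log_2N\rceil}\delta_{2^l},\qquad\delta=\Delta(m).$$
Thus $\|E\|\le\delta\le\lceil\log_2m\rceil\|E\|$, and $\Delta(N)\le\delta(2+\log_2(N/m))$ for $N\ge m$. When $\delta\le1/8$,
$$\tfrac12\Phi_t\le\|z_t\|^2\le2\Phi_t,\qquad\|w_t\|^2\le2\delta^2\Phi_t.\tag{5}$$
Finally, put $\ell=\min\{L,\ln m\}$. It follows from (3) that
$$R\ge\min\{L,k\},\qquad1\le L/R\le1+\ell/k.\tag{6}$$

## 3. Convergence Analysis for Nearly Orthogonal Rows

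### 3.1. Two Lemmas

The first lemma limits how much residual can return to rows that have already been selected. Within a range of steps, a *repeat* is a step whose row was selected earlier in that range.

**Lemma 1.** *Consider the steps $t\le s<t'$ of (2), in any row order. Let $N\ge\max\{2,t'-t\}$, and suppose that $\Delta(N+m)\le1/8$. Then*
$$\sum_{s\text{ a repeat}}d_s^2+\sum_{i\text{ selected}}r_{t'}(i)^2\le4\Delta(N)^2(\Phi_t-\Phi_{t'}),\tag{7}$$
$$\sum_{i=1}^m\ \max_{t\le s\le t'}w_s(i)^2\le12\Delta(N+m)^2\Phi_t.\tag{8}$$

*Proof.* For an interval $I$ of steps, put $y_I=\sum_{s\in I}d_se_{i_s}$ and $D_I=\sum_{s\in I}d_s^2$, where $e_i$ is a coordinate vector. Let $\kappa$ be the least constant with $\|y_I\|^2\le\kappa D_I$ for all subintervals of $[t,t')$. Write $D=\Phi_t-\Phi_{t'}$.

The *gap* after step $s$ consists of the steps that follow it, up to but excluding the next selection of $i_s$, or up to the end of the range. The residual of row $i_s$ is zero at the start of this gap $I$ and is $-(Ey_I)(i_s)$ at its end. The left side of (7) is the sum of the squares of these numbers.

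Pad the range with empty steps to length $2^{\lceil\log_2N\rceil}$, extending the final gaps accordingly. Split each gap into maximal dyadic intervals. There are at most two of each length. If $J$ occurs in a gap of row $i$, then the dyadic parent of $J$ contains a selection of $i$. Moreover, $J$ occurs in at most one gap of that row. The intervals of length $2^{l-1}$ therefore contribute a vector, indexed by the gaps, with squared norm at most
$$2\sum_{|J|=2^{l-1}}\delta_{2^l}^2\|y_J\|^2\le2\kappa\delta_{2^l}^2D.$$
By the triangle inequality, the left side of (7) is at most $2\kappa\Delta(N)^2D$.

The same estimate holds on every subinterval $I=[s,s')$. Since $y_I^TGy_I=D_I-2\langle y_I,r_{s'}\rangle$, it gives
$$(1-\Delta(N))\|y_I\|^2\le\big(1+2\sqrt2\,\kappa\Delta(N)\big)D_I.$$
Hence $\kappa\le(1-(1+2\sqrt2)\Delta(N))^{-1}\le2$, which proves (7).

For (8), insert for each row $i$ a dummy step, with row $i$ and $d=0$, at a time $s$ that maximizes $|w_s(i)-w_t(i)|$. There are now at most $N+m$ steps, and $\kappa$ is unchanged. The interval preceding this dummy step splits into dyadic intervals of distinct lengths whose parents contain it. The preceding computation gives
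$$\sum_i\max_s|w_s(i)-w_t(i)|^2\le4\Delta(N+m)^2D.$$
Together with (5), this proves (8). □

The second lemma says that a large residual rarely survives many steps without competition.

**Lemma 2.** *Use a weakly greedy rule with sample size $k$. Fix a time $t$, a row $i$, and a number $\theta>0$ determined by the history up to $t$. Call a step $s\ge t$ quiet if $|r_s(i)|\ge\theta$ and $|r_s(j)|<\theta/2$ for all $j\in V_s$. For $U\ge0$, the conditional probability of at least $U$ quiet steps before the next selection of $i$ is at most $e^{-kU/m}$. A step with $|r_s(i)|\ge\theta$ that is not quiet has $|d_s|\ge\theta/4$.*

*Proof.* The last assertion follows from the definition of the rule. There are no quiet steps if $k=m$, so let $k<m$.

Suppose that $|r_s(i)|\ge\theta$, and let $M\le m-1$ be the number of residuals of modulus less than $\theta/2$. The step is quiet with probability $q=\binom Mk/\binom mk$. If the sample consists of $i$ and $k-1$ of these $M$ rows, then $i$ is selected. This has probability $\binom M{k-1}/\binom mk\ge qk/(m-k)$. Consequently,
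$$(1-k/m)^{-\#\{\text{quiet steps so far}\}}\,\mathbf 1\{i\text{ not yet selected}\}$$
is a supermartingale starting at $1$. The maximal inequality completes the proof. □

### 3.2. The Upper Bound

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C=C(\eta)$ with the following property. Suppose that $m\ge C$ and that $\delta^2\le e^{-L}$ for some $L\ge C$. Use a weakly greedy rule with sample size $1\le k\le m$, starting anywhere in the row space of $A$, and define $R$ by (3). If $\ln(1/\varepsilon)\ge CL$, then*
$$\Pr\Big\{T(\varepsilon)>(1+\eta)\frac{m\ln(1/\varepsilon)}R\Big\}\le Ce^{-\ell/C}.$$
*Moreover, $\limsup_{t\to\infty}(m/t)\ln\Phi_t\le-(1-\eta)R$ almost surely.*

*Proof.* Fix a small $\gamma>0$, and take $m$ and $L$ large in terms of $\gamma$. Put
$$h=\lceil\gamma m\rceil,\qquad\rho=\frac{1-5\gamma}{1+\gamma}R,\qquad\varphi(t)=\Phi_0e^{L-\rho t/m}.$$
Let $N$ be the least multiple of $h$ with $N\ge mL/(\gamma R)$. The *grid times* are $0,h,\dots,N$. By (6), there are $O_\gamma(\ell)$ of them, and
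$$\Delta(2N)^2\le e^{-(1-\gamma)L},\qquad\varphi(t-h)\le e^{2\gamma L}\varphi(t).$$
Let $\mathcal G_t$ be the event that $\Phi\le\varphi$ at all grid times up to $t$. We first show that $\mathcal G_N$ is likely.

Call row $i$ *renewed* at a grid time $t>0$ if
$$|z_t(i)|\le2\max_{t-h\le s\le t}|w_s(i)|\qquad\text{or}\qquad z_t(i)^2\le e^{-(1-4\gamma)L}\varphi(t)/m.$$
By (4), every row selected in $[t-h,t)$ is renewed at $t$. At time $0$ we call all rows renewed. By (8), on $\mathcal G_{t-h}$,
$$\sum_{i\text{ renewed at }t}z_t(i)^2\le2e^{-(1-4\gamma)L}\varphi(t).\tag{9}$$
By (5), this also holds for $t=0$.

Let $t<t'$ be grid times, and suppose that the last renewal of row $i$ up to $t'$ is at $t$. The row is not selected in $[t,t')$. With $\theta=|z_t(i)|/2$, it has $|r_s(i)|\ge\theta$ throughout this range. Since it is not renewed at $t+h$,
$$4\theta^2>e^{-(1-2\gamma)L}\varphi(t)/m.$$
At most $m$ steps in the range are not repeats. On $\mathcal G_t$, inequality (7) therefore bounds the number of steps with $|d_s|\ge\theta/4$ by
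$$m+64\Delta(2N)^2\varphi(t)/\theta^2\le m+256e^{-\gamma L}m\le(1+\gamma)m.$$
So the row survives at least $\alpha m$ quiet steps, where $\alpha=((t'-t)/m-1-\gamma)_+$.

Let $Y_{t,t'}$ be the sum of $z_{t'}(i)^2$ over the rows whose last renewal up to $t'$ is at $t$. Lemma 2 and (9) give
$$\Pr(\mathcal G_t,\ Y_{t,t'}>0)\le me^{-k\alpha},\qquad\mathbb E[Y_{t,t'}\mathbf 1_{\mathcal G_t}]\le2e^{-(1-4\gamma)L-k\alpha}\varphi(t).\tag{10}$$
If $k\alpha\ge(1+\gamma)\ln m$, the first bound is at most $m^{-\gamma}$. Otherwise $\alpha'=\alpha/(1+\gamma)$ is admissible in (3), and
$$\rho(t'-t)/m\le(1-5\gamma)R(1+\alpha')\le(1-5\gamma)L+k\alpha.$$
The second bound in (10) is then at most $2e^{-\gamma L}\varphi(t')$. By (9), the latter quantity also bounds $Y_{t',t'}$ on $\mathcal G_{t'-h}$.

We have $\Phi_{t'}\le2\sum_{t\le t'}Y_{t,t'}$. Apply Markov's inequality and sum over the possible first grid times at which $\Phi>\varphi$. This gives
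$$\Pr(\mathcal G_N^c)\le q,\qquad q=O_\gamma(\ell^2e^{-\gamma\ell}).$$
Since $L\le\gamma RN/m$, the event $\mathcal G_N$ implies $\Phi_N\le\Phi_0e^{-(1-7\gamma)RN/m}$.

Now apply this to successive blocks of $N$ steps. Each block fails with conditional probability at most $q$, and a failed block does not increase $\Phi$. Among $J$ blocks, at most $\gamma J$ fail, except with probability $q/\gamma$. Taking $J=\lceil m\ln(1/\varepsilon)/((1-8\gamma)RN)\rceil$ gives, with this exception,
$$T(\varepsilon)\le\frac{m\ln(1/\varepsilon)}{(1-8\gamma)R}+\frac{2mL}{\gamma R}.$$
The first assertion follows by choosing $\gamma$ small and then $C$ large. By the martingale strong law, the upper limiting proportion of failed blocks is at most $q$ almost surely. This proves the second assertion. □

**Remark 1.** By (7), a sweep through all rows in any order gives $\|r_m\|^2\le4\delta^2\Phi_0$. The cyclic method thus attains the rate $L$ to leading order as well. The second term in the minimum (3) is the cost of waiting for rows to be sampled.

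## 4. The Iteration Count on Gaussian Systems

### 4.1. The Main Theorem

As in Example 1 of [4], let $A$ and $\tilde x\in\mathbb R^n$ have independent $N(0,1)$ entries, and let $b=A\tilde x$ and $x_0=0$. By rotational invariance, any fixed nonzero $\tilde x$ gives the same distribution of $T(\varepsilon)$.

Throughout this section, $m\to\infty$ and $n/m\to\infty$, and $k$ and $\varepsilon$ may depend on $m$. We write
$$L=\ln(n/m),\qquad\sigma=\sqrt{m/n},\qquad\varepsilon=(m/n)^P.$$
"With high probability" means with probability tending to $1$. For random quantities, $o(\cdot)$ is understood in probability.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $P_0$ such that the following holds when $P\ge P_0$. Use RSK with any $1\le k\le m$, or GRK, and define $R$ by (3).*

*(i) With high probability, $T(\varepsilon)\le(1+\eta)m\ln(1/\varepsilon)/R$.*

*(ii) If $P$ is bounded, or if $\ln(kP)=o(\ell)$, then with high probability $T(\varepsilon)\ge(1-\eta)m\ln(1/\varepsilon)/R$.*

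*For GRK and Motzkin's method, $R=(1-o(1))L$.*

We begin with the required properties of the matrix. Put $W=AA^T/n-I$.

**Lemma 3.** *The following statements hold with high probability.*

*(a) All row norms are $(1+o(1))\sqrt n$, and $\|E-W\|=o(\sigma)$. Moreover, $\Delta(N)\le C\sigma(N/m)^{1/4}$ for all $N\ge2$, with $C$ absolute.*

*(b) Let $\zeta\to0$ with $\zeta m\to\infty$. For every $y$ with at most $\zeta m$ nonzero entries, at most $3\zeta m$ rows satisfy $|(Ey)(i)|<\zeta^4\|y\|/(2\sqrt n)$.*

*(c) We have $\Phi_0=(1+o(1))m$ and $\|z_0-g\|=o(\sqrt m)$, where $g=G^{1/2}z_0$ is a standard Gaussian vector independent of $A$.*

*Proof.* The singular values of a $j\times n$ Gaussian matrix lie within $\sqrt j+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [16, Theorem II.13]. Take $u^2=4j\ln(em/j)$ and a union bound over all sets of rows. This gives $\|W_{SS}\|\le C\sqrt{j\ln(em/j)/n}$ whenever $|S|=j$. The case $j=1$ controls the row norms and gives $\|E-W\|=O(\sqrt{\ln m/n})$. Hence $\delta_j\le C\sigma(j/m)^{1/4}$, and summation proves (a).

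For (b), let $j=\lfloor\zeta m\rfloor$. Take disjoint sets $S$ and $I$ of $j$ and $2j$ rows. In an orthonormal basis of the span of the rows in $S$, the projections of the rows in $I$ form a $2j\times j$ Gaussian matrix. Its least singular value is below $u\sqrt j$ with probability at most $(4u)^{j+1}$ [17, Proposition A.3]. There are at most $(3/\zeta)^{3j}$ pairs $(S,I)$. So all these singular values are at least $\zeta^4\sqrt j$ with high probability. For $y$ supported in $S$, part (a) now gives
$$\|(Ey)_I\|\ge(1-o(1))\zeta^4\sqrt{j/n}\,\|y\|.$$
Thus fewer than $2j$ rows outside $S$ satisfy the inequality in (b).

Given $A$, the vector $x_*$ is standard Gaussian in the row space. Hence $g$ is standard Gaussian and independent of $A$. Since $\|G-I\|\to0$, (c) follows. □

*Proof of Theorem 2(i).* By Lemma 3(a), Theorem 1 applies with $L-O(1)$ in place of $L$. This changes $R$ by a factor $1-o(1)$. The last sentence of Theorem 2 follows from (6). □

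For (ii), we treat the case $\ln(kP)=o(\ell)$ in Section 4.2, and the case of bounded $P$ and $k\ge\ell^2$ in Section 4.3. After passing to subsequences, these cover all cases.

### 4.2. The Lower Bound for Small Samples

Assume that $P\ge1$ and $\ln(kP)=o(\ell)$. Put
$$H=\lceil m\ln(1/\varepsilon)/R\rceil,\qquad\zeta=(kP\ell)^{-2},\qquad\tau=\zeta^{37}.$$
By (6), $m\le H=O(mP\ell)$ and $k\zeta H=o(m)$. Every fixed power of $1/\zeta$ is $e^{o(\ell)}$, and is therefore negligible compared with both $m$ and $n/m$.

By (4), a projection replaces $z_t(i)$ by $-w_t(i)$. The next lemma excludes widespread cancellation in these values.

**Lemma 4.** *With high probability, simultaneously for all $t\le H$, all but $o(m)$ rows satisfy $z_t(i)^2\ge\tau^2\Phi_t/n$.*

*Proof.* Condition on data satisfying Lemma 3, with (b) valid for both $\zeta$ and $\zeta^4$. Let
$$S_t=\{i:w_t(i)^2<\tau^2\Phi_t/n\}.$$
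Write $z_t=y+y'$, where $y$ retains the $\lfloor\zeta m\rfloor$ entries of largest modulus.

Suppose first that $\|y'\|\le\zeta^5\|z_t\|$. By Lemma 3(b), $|(Ey)(i)|\ge\zeta^4\|z_t\|/(4\sqrt n)$ outside $3\zeta m$ rows. By Lemma 3(a), only $O(\zeta^2m)$ entries of $Ey'$ exceed half this value. Hence $|S_t|\le4\zeta m$.

Otherwise every retained entry has modulus at least $\zeta^5\|z_t\|/\sqrt m$. At most $4\delta^2m/\zeta^{10}=o(\zeta m)$ entries of $w_t$ exceed half this value. With conditional probability at least $\zeta/2$, the sample therefore contains a residual of modulus at least $\zeta^5\|z_t\|/(2\sqrt m)$. In that event $d_t^2\ge\zeta^{11}\Phi_t/m$. Call a step with this last property *productive*. The two cases give
$$\mathbb E\sum_{t<H}|S_t|\le4\zeta mH+\frac2\zeta\,\mathbb E\sum_{t<H\text{ productive}}|S_t|.\tag{11}$$

Divide time into windows of $j=\lfloor\zeta^4m\rfloor$ steps. Let $t<t'$ be productive steps in one window, with at least $\zeta^4j$ productive steps in $[t,t')$. Then $\Phi_{t'}\le e^{-\zeta^{19}/2}\Phi_t$, so $\|z_t-z_{t'}\|\ge\zeta^{20}\sqrt{\Phi_t}$. This difference has at most $j$ nonzero entries. By Lemma 3(b),
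$$|w_t(i)-w_{t'}(i)|\ge\tfrac12\zeta^{36}\sqrt{\Phi_t/n}$$
outside $3\zeta^4m$ rows. Thus $|S_t\cap S_{t'}|\le3\zeta^4m$.

At most $3\zeta^4j^2$ ordered pairs of productive steps in the window are not separated in this way. Summing over the productive steps of the window and using the Cauchy–Schwarz inequality, we get
$$\Big(\sum_t|S_t|\Big)^2\le m\sum_{t,t'}|S_t\cap S_{t'}|\le6\zeta^4j^2m^2.$$
Consequently, the right side of (11) is at most $16\zeta mH$.

The conditional probability that $i_t\in S_t$ is at most $k|S_t|/m$. The expected number of such steps before $H$ is thus at most $16k\zeta H=o(m)$. If the last selection of row $i$ before $t$ was at a step $s$ with $i\notin S_s$, then
$$z_t(i)^2=w_s(i)^2\ge\tau^2\Phi_s/n\ge\tau^2\Phi_t/n.$$
For rows not yet selected, use Lemma 3(c) and $\tau^2\Phi_0/n\to0$. □

*Proof of Theorem 2(ii) when $\ln(kP)=o(\ell)$.* Fix a small $\gamma>0$. Set $\alpha=0$ if $k\ge L$, and otherwise set $k\alpha=\min\{(1-\gamma)\ln m,\ L/\gamma\}$. In each case, (3) and (6) give
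$$\frac{L+k\alpha}{1+\alpha}\le(1+2\gamma)R.\tag{12}$$
Divide the run into stages, each consisting of $\lfloor(1-2\gamma)m\rfloor$ steps followed by $\lfloor\alpha m\rfloor$ steps.

At the start $t\le H$ of a stage, Lemma 4 supplies at least $(1-\gamma)m$ rows with $z_t(i)^2\ge\tau^2\Phi_t/n$. At least $\gamma m$ of them are not selected in the first part of the stage. The number of these that are absent from every sample in the second part has conditional mean at least
$$\gamma m(1-k/m)^{\alpha m}=(1-o(1))\gamma me^{-k\alpha}.$$
The indicators of absence are negatively correlated, so the variance is at most the mean. Except with probability $O_\gamma(m^{-\gamma})$, at least $\gamma me^{-k\alpha}/4$ of the rows remain untouched.

There are $m^{o(1)}$ stages before $H$. With high probability, each of them therefore ends with
$$\Phi\ge\frac{\gamma m\tau^2}{8n}e^{-k\alpha}\Phi_t\ge e^{-\lambda}\Phi_t,\qquad\lambda=(1+\gamma)(L+k\alpha).$$
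Each stage has length at least $(1-3\gamma)(1+\alpha)m$. If $P\ge4/\gamma^2$, then $\lambda\le\gamma\ln(1/\varepsilon)$. By (12),
$$T(\varepsilon)\ge\min\Big\{H,\ (1-3\gamma)(1+\alpha)m\Big(\frac{\ln(1/\varepsilon)}\lambda-1\Big)\Big\}\ge(1-O(\gamma))\frac{m\ln(1/\varepsilon)}R.$$
It remains to take $\gamma$ small in terms of $\eta$. □

### 4.3. The Lower Bound for Large Samples and for GRK

Now let $k\ge\ell^2$ and let $P$ be bounded. We may assume that $p_*=\lceil P\rceil-2$ is constant. The selection may have no randomness at all, so we use the randomness of $A$. We show that the run consists of successive sweeps, and that each sweep multiplies typical entries of $z_t$ by a factor of order $\sigma$. The index $p$ below is at most $p_*$.

*Clocks.* Let $\pi_t(i)$ be the probability of selecting row $i$, given the data and $x_t$. In both algorithms, $\pi_t(i)\ge\pi_t(j)$ whenever the normalized and the unnormalized residuals of row $i$ both exceed those of row $j$ in modulus.

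We realize the selection as follows. Give each row an independent exponential clock of mean $1$, and run the clocks down at the rates $\pi_t(i)$. Select the row whose clock expires first, and give it a new clock. At deterministic times $t_0=0<t_1<\cdots$, chosen below, replace all clocks by the entries of independent exponential vectors $\xi_0,\xi_1,\dots$. By memorylessness, the iterates have the correct law.

*Partitions.* The *$Q$-rounding* of a vector clips its entries to $[-Q,Q]$ and rounds them to multiples of $1/Q$. Let $Q_0\to\infty$ be integers. Let $\mathcal P_0$ group the rows according to the $Q_0$-roundings of $g,\xi_0,\dots,\xi_{p_*}$.

Given $\mathcal P_p$, let $Q_{p+1}\ge Q_0$ be an integer upper bound for its number of cells that depends only on $Q_0$, $p$, and $p_*$. Obtain $\mathcal P_{p+1}$ by refining $\mathcal P_p$ according to the $Q_{p+1}$-roundings of the vectors $\sqrt m\,Wv/\sigma$, where $v$ runs over the unit-norm multiples of the indicators of its cells. We let $Q_0$ grow so slowly that all these partitions have at most $\ln m$ cells.

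Let $F_p$ be the space of vectors that are constant on the cells of $\mathcal P_p$, and let $F_{-1}$ consist of the constant vectors. Write $u\approx v$ if
$$\frac1m\sum_i\min\{1,|u(i)-v(i)|\}=o(1).$$
For fixed $B$, uniformly over $y\in F_p$ with $\|y\|\le B\sqrt m$,
$$Wy/\sigma\approx\text{a vector in }F_{p+1}.\tag{13}$$
Indeed, $\|W\|=O(\sigma)$, so clipping affects $O(m/Q_{p+1})$ rows. On the other rows, rounding changes $Wy/\sigma$ by at most $B/\sqrt{Q_{p+1}}$.

**Lemma 5.** *Fix $p\ge0$, an integer $K$, and $B,c,\beta>0$. With high probability, the following holds for all $v\in F_p$, all disjoint unions $C_1,\dots,C_K$ of cells of $\mathcal P_p$, and all $y_1,\dots,y_K\in F_p$ with $\|y_\nu\|\le B\sqrt m$ and $\operatorname{dist}(y_\nu,F_{p-1})\ge c\sqrt m$:*
$$\sum_{\nu=1}^K\#\{i\in C_\nu:|(Wy_\nu)(i)/\sigma-v(i)|\le2\beta\}\le5\beta m/c.$$

*Proof.* Write $\Pi$ for orthogonal projectors, and put $Z=A^TF_{p-1}$. The partition $\mathcal P_p$ is determined by $g$, the vectors $\xi_j$, and the products $A^Ty$ and $A(A^Ty)$ for $y\in F_{p-1}$. These products are successively chosen linear observations of $A$. Given this information, $\Pi_{F_{p-1}^\perp}A\Pi_{Z^\perp}$ is a standard Gaussian map between the indicated subspaces. Since $\dim F_p\le\ln m$, with high probability
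$$\|\Pi_{Z^\perp}A^Ty\|=(1+o(1))\sqrt n\,\operatorname{dist}(y,F_{p-1})\qquad\text{for all }y\in F_p.$$

Condition also on the restriction of $A^T$ to $F_p$. The unobserved block of $A$ can be written as $\Pi_{F_p^\perp}\tilde A\Pi_{Z^\perp}$, where $\tilde A$ is a standard Gaussian matrix independent of the conditioning. For $y\in F_p$ we obtain
$$Wy/\sigma=f(y)+\tilde Aq(y)-\Pi_{F_p}\tilde Aq(y),\qquad q(y)=\frac{\Pi_{Z^\perp}A^Ty}{n\sigma},$$
where $f$ and $q$ are now fixed linear maps. The last term has norm $O(\ln m)$ in probability, uniformly over $\|y\|\le B\sqrt m$. It thus exceeds $\beta$ in modulus in only $o(m)$ entries.

The linear functionals $X_i(y)=(f(y)+\tilde Aq(y))(i)$ are conditionally independent. For each admissible $y$, the Gaussian variable $X_i(y)$ has standard deviation at least $c/2$. It lies in a given interval of length $6\beta$ with probability at most $4.8\beta/c$.

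The conditions $|X(y)-a|\le3\beta$, for $y\in F_p$ and $a\in\mathbb R$, define slabs, which have Vapnik–Chervonenkis dimension $O(\ln m)$. For $M$ independent points and a class of dimension $d$, the expected maximal deviation of the counts from their means is $O(\sqrt{Md})$. This is [18, Theorem 8.3.23], whose symmetrization proof does not require identical distributions. Applying it in each cell gives a total deviation $O(\sqrt m\ln m)=o(m)$, which proves the lemma. □

**Lemma 6.** *There are deterministic times $t_p=(p+o(1))m$ with $t_p\ge pm$ such that $u=z_{t_p}/\sigma^p$ has the following properties.*

*(a) $\|u\|^2=o(m/\sigma^2)$.*

*(b) $u\approx\bar u$ for some $\bar u\in F_p$.*

*(c) For every $\gamma>0$ there is $B$ such that, with high probability, $|u(i)|>B$ for at most $\gamma m$ rows.*

*(d) For every $\gamma>0$ there is $\beta>0$ such that, with high probability,*
$$\sup_{v\in F_{p-1}}\#\{i:|u(i)-v(i)|\le\beta\}\le\gamma m.$$

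*Proof.* For $p=0$, use Lemma 3(c) and the Glivenko–Cantelli theorem. Assume the lemma for $p$. Put $t=t_p$, and rescale the errors so that $z_t=u$. Times below are rounded to integers. Let $U_s$ be the set of rows not selected in $[t,s)$, and let $M_i=\max_{t\le s\le t+2m}|w_s(i)|$. By (a), Lemma 1, and Lemma 3(a), on the range $[t,t+2m]$,
$$\sum_iM_i^2=o(m),\qquad\sum_{s\text{ a repeat}}d_s^2=o(m),\qqu\max_s\|z_s-u\mathbf 1_{U_s}\|^2=o(m).\tag{14}$$
The third estimate follows from the first and (4).

*Step 1: the next $m+o(m)$ steps form a sweep.* Let $N(\theta)=\#\{i:|u(i)|>\theta\}$. For fixed $\theta>0$ and $\gamma\in(0,1/2)$, we claim that
$$\sum_{i\in U_s,\ |u(i)|>\theta}u(i)^2=o(m)\qquad\text{at }s=t+N(\theta/16)+2\gamma m.\tag{15}$$
Rows with $|u(i)|\le2M_i$ contribute $o(m)$. Every other row in the sum has had a residual of modulus at least $\theta/2$ throughout. A step of length at least $\theta/8$ is a repeat, or selects a row with $|u(i)|>\theta/16$, or selects a row with $M_i\ge\theta/16$. By (14), there are at most $N(\theta/16)+o(m)$ such steps.

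With high probability, each remaining row has therefore survived $\gamma m$ quiet steps at level $\theta/2$. By Lemma 2, this has conditional probability at most
$$e^{-k\gamma}\le e^{-2\ell}=\max\{\sigma^4,m^{-2}\}.$$
If the maximum is $\sigma^4$, use (a) and Markov's inequality. If it is $m^{-2}$, use a union bound. This proves (15).

Since $\theta$ is arbitrary, (14), (15), and (d) give $\Phi_s=o(m)$ and $|U_s|=o(m)$ at $s=t+m+2\gamma m$. These statements remain true if $\gamma\to0$ sufficiently slowly. This defines $t_{p+1}=t+m+o(m)$ and proves (a) for $u'=z_{t_{p+1}}/\sigma$. It also shows that all but $o(m)$ rows are selected exactly once in $[t,t_{p+1})$.

Next take $\theta$ large in (15) and use (c). For every $\gamma>0$ there is $B=B(\gamma)$ such that, with high probability, for $t+\gamma m\le s\le t_{p+1}$,
$$\sum_{i\in U_s,\ |u(i)|>B}u(i)^2=o(m),\qquad\Phi_s\le3B^2m.\tag{16}$$
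By (4) and (8), the rows selected after $t+\gamma m$ have $\sum u'(i)^2=O(B^2m)$. They comprise all but $\gamma m+o(m)$ rows. This proves (c) for $u'$.

*Step 2: for deterministic $s\in[t,t+m]$, the set $U_s$ differs in $o(m)$ rows from a union of cells of $\mathcal P_p$.* Fix $\gamma>0$ and take $B$ from (c). By (d), we can divide $[0,B]$ into intervals of a fixed length $\beta$, each containing $|u(i)|$ for at most $\gamma m$ rows with high probability. Divide $[0,\infty)$ into $J=\lceil1/\gamma\rceil$ intervals of equal exponential probability. This places the points $(|u(i)|,\xi_p(i))$ with $|u(i)|\le B$ in columns of $J$ boxes each. As $\xi_p$ is independent of $u$, each box holds a fraction $1/J$ of its column, up to $o(m)$ points.

Discard the $o(m)$ rows with $M_i>\beta/4$. Among the remaining points, suppose that $i\in U_s$, $j\notin U_s$, and $|u(i)|\ge|u(j)|+\beta$. Until $j$ is selected, row $i$ has the larger residual. This holds with or without normalization, because the ratios of row norms tend to $1$. The clock of $i$ thus runs at least as fast as that of $j$, and it does not expire. Hence $\xi_p(i)\ge\xi_p(j)$.

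Call a box *mixed* if it contains remaining rows both inside and outside $U_s$. We have shown that a mixed box cannot be lower than a mixed box two or more columns to its left. Treating even and odd columns separately, we find at most $2J$ mixed boxes in excess of one per column. The mixed boxes therefore hold at most
$$m/J+2\gamma m+o(m)\le3\gamma m+o(m)$$
rows. So $U_s$ differs from a union of boxes in at most $4\gamma m+o(m)$ rows. By (b), (d), and the definition of $\mathcal P_0$, each box differs in $o(m)$ rows from a union of cells. As $\gamma$ is arbitrary, the claim follows.

*Step 3: the new entries.* Fix a small $\gamma>0$, and take $B$ from (16). Divide $[t+\gamma m,t+(1-\gamma)m]$ into a fixed number $K$ of equal windows, with endpoints $s_0<\dots<s_K$. By Step 2, the sets $U_{s_{\nu-1}}\setminus U_{s_\nu}$ differ in $o(m)$ rows from disjoint unions of cells $C_\nu$.

By (14) and (16), $z_{s_\nu}$ is within $o(\sqrt m)$ of the vector obtained by clipping $u$ to $[-B,B]$ and restricting it to $U_{s_\nu}$. By (b) and Step 2, there is therefore $y_\nu\in F_p$ with
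$$\|z_{s_\nu}-y_\nu\|=o(\sqrt m),\qquad\|y_\nu\|\le B\sqrt m.$$
Moreover, $z_{s_\nu}$ agrees with $u$ on at least $\gamma m-1$ rows. Property (d), applied with $\gamma/2$, gives $\operatorname{dist}(y_\nu,F_{p-1})\ge c\sqrt m$ with high probability. The constants $B$ and $c>0$ do not depend on $K$.

For all but $o(m)$ rows $i\in C_\nu$,
$$\sigma u'(i)=z_{s_\nu}(i)=r_{s_\nu}(i)-(Ez_{s_\nu})(i),$$
and $\|Ez_{s_\nu}-Wy_\nu\|=o(\sigma\sqrt m)$. Apply (7) in each window and sum. By Lemma 3(a) and (16),
$$\sum_\nu\ \sum_{i\in U_{s_{\nu-1}}\setminus U_{s_\nu}}r_{s_\nu}(i)^2\le C\sigma^2K^{-1/2}B^2m.$$
Take $0<\beta\le\gamma\min\{1,c/5\}$, and then take $K$ large. With high probability, all but $3\gamma m$ rows belong to some $C_\nu$ and satisfy
$$|u'(i)+(Wy_\nu)(i)/\sigma|\le\beta.\tag{17}$$

Restricting a vector of $F_{p+1}$ to $C_\nu$ leaves it in $F_{p+1}$. Since $\gamma$ is arbitrary, (13) and (17) prove (b) for $u'$. Finally, Lemma 5 and (17) show that, with high probability, every $v\in F_p$ satisfies $|u'(i)-v(i)|\le\beta$ for at most $4\gamma m$ rows. This proves (d) for $u'$. □

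*End of the proof of Theorem 2(ii).* Apply Lemma 6(d) with $p=p_*$, $v=0$, and $\gamma=1/2$. With high probability,
$$\Phi_{t_{p_*}}\ge\tfrac14\beta^2m\sigma^{2p_*}>2m\sigma^{2P}\ge\varepsilon\Phi_0,$$
because $p_*\le P-1$ and $\sigma\to0$. Thus $T(\varepsilon)\ge(P-2)m$. By (6), $m\ln(1/\varepsilon)/R=(1+o(1))Pm$. The assertion follows when $P\ge4/\eta$. □

### 4.4. Arbitrary Row Orders

A volume argument gives a lower bound at every tolerance, even for an order chosen with knowledge of the solution.

**Theorem 3.** *In the Gaussian setting above, let $0<\varepsilon\le1/7$. With high probability, no sequence of at most*
$$\frac{(m-1)\ln(1/(7\varepsilon))}{\ln n+8\ln m}$$
*projections (2) achieves $\Phi\le\varepsilon\Phi_0$.*

*Proof.* For $i\ne j$, we have $\Pr(|\langle a_i,a_j\rangle|\le\mu)\le\mu\sqrt n$. With high probability, all these inner products therefore have modulus at least $\mu=m^{-3}n^{-1/2}$. Condition on such an $A$.

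Let $H_i$ be the orthogonal complement of $a_i$ in the row space. The orthogonal projection from $H_i$ to $H_j$ fixes their intersection and has absolute determinant $|\langle a_i,a_j\rangle|$. For a fixed sequence of at most $N$ rows, the error after the first step is standard Gaussian in dimension $m-1$. The final error thus has density at most $(2\pi)^{-(m-1)/2}\mu^{-N}$ on its hyperplane. For large $m$, its squared norm is at most $2\varepsilon m$ with probability at most $(6\varepsilon)^{(m-1)/2}\mu^{-N}$.

There are at most $2m^N$ sequences. For the stated number of projections, the union bound is at most $2(6/7)^{(m-1)/2}$. Finally, $\Phi_0\le2m$ with high probability. □

**Remark 2.** Suppose that $n\ge m^{1+c}$ for a fixed $c>0$, that $k\ge L$, and that $P$ is large. By Theorems 2(i) and 3, RSK is within a factor of about $1+9/c$ of the best possible row order. No upper bound on $P$ is needed here.

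## 5. Choosing the Sample Size

### 5.1. Iterations and Work

For large fixed $P$, Theorem 2 gives the leading ratio of the iteration counts of RSK and GRK as
$$\frac LR=1+\frac{(L-k)_+\ln m}{k\ln n}.\tag{18}$$
It has four consequences in this regime.

1. The ratio is $1$ for $k\ge\ln(n/m)$. If $n$ is polynomial in $m$, it is bounded away from $1$ for $k\le(1-c)\ln(n/m)$, with $c>0$ fixed.
2. For $k=\lceil\log_2m\rceil$, the ratio never exceeds $1+\ln2$. It equals $1$ when $n\le m^{1+1/\ln2}$, and this exponent is about $2.44$.
3. For $n=m^2$ and $k=o(\ln m)$, the ratio is unbounded. The order $\log m$ recommended in [4] is therefore the smallest order, depending only on $m$, that keeps RSK within a constant factor of GRK for all $n$.
4. For $k=1$, the rate is $\ln n/(1+\ln m)$. When $n=m^2$, this is asymptotically twice the usual mean-square rate guarantee for uniform random selection.

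Suppose that an iteration costs $k+c_0$ inner products, where $c_0$ includes the update and any overhead. The leading work is proportional to $(k+c_0)/R$. Up to rounding, this expression is smallest at
$$k=\min\big\{\ln(n/m),\ \sqrt{c_0\ln m}\,\big\}.$$
The operation count in [4] corresponds to $c_0=1$. In that model, the best sample size needs asymptotically half the work of $k=1$. With a large overhead, the best size is the critical one, $\ln(n/m)$.

### 5.2. Comparison with Reported Experiments

Table 1 sets the counts reported in [4, Table 2], where $\varepsilon=10^{-6}$, beside the leading term. We have performed no new experiments and fitted no constants.

**Table 1:** Reported iteration counts, with $m\ln(1/\varepsilon)/R$ in parentheses. RK is compared with $k=1$.

| $m\times n$ | RK | RSK, $k=2$ | RSK, $k=7$ | GRK |
|---|---|---|---|---|
| $100\times1000$ | 1127 (1121) | 740 (661) | 370 (600) | 319 (600) |
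| $100\times3000$ | 906 (967) | 595 (570) | 276 (406) | 232 (406) |
| $100\times5000$ | 826 (909) | 548 (536) | 255 (353) | 213 (353) |
| $200\times1000$ | 3109 (2519) | 2005 (1717) | 1061 (1717) | 933 (1717) |
| $200\times3000$ | 2137 (2174) | 1374 (1259) | 649 (1020) | 553 (1020) |
| $200\times5000$ | 2049 (2043) | 1258 (1184) | 584 (858) | 481 (858) |

For $k\le2$ and $n/m\ge10$, the agreement is within 11%. For $k=7$ and GRK, the leading term is too large by a factor of about $1.4$ to $1.9$. Here $L<4$, so the lower-order terms, which Theorem 2 does not estimate, need not be small.

## 6. Conclusion

For Gaussian systems with $m\to\infty$ and $n/m\to\infty$, and tolerance a large fixed power of $m/n$, we have determined the leading iteration count of RSK for every sample size, and that of GRK. The rate increases with $k$ until $k=\ln(n/m)$ and is constant afterwards. In this regime, a logarithmic sample is justified, and it can replace the whole residual without a leading-order loss when $k\ge\ln(n/m)$.

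Tall systems and fixed aspect ratios are not covered by the two-sided result. For large samples, the sharp lower bound is proved only for bounded $P$. We have not proved that (3) is also the exact almost sure rate as $t\to\infty$; Theorem 1 gives one of the two inequalities.
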